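\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{{\bf x}}
\newcommand{\errval}{\text{e}_{\text{val}}}
\newcommand{\errgen}{\text{e}_{\text{gen}}}
\newcommand{\Strain}{S_{\text{tr}}}
\newcommand{\bias}{\text{bias}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hspace*{\fill}$\square$}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{On the leakage of sample variances into cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features are often standardized, or filtered by their variance, before a data set is split for cross-validation. Each feature then passes one number from the validation set to the predictor, which is known to bias the estimated error. When features far outnumber observations, one might expect these leaks to add up.

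We show that for Gaussian features and linear predictors they do not, unless the features are strongly collinear. For every preprocessing rule based on the sample variances and every learning algorithm, the relative bias is $O(\sqrt{\kappa\log(mp)/m})$. Here $m$ is the size of the validation set, $p$ is the number of features and $\kappa$ is the condition number of their correlation matrix. No sparsity or stability is assumed, and the number of retained features plays no role. Renormalizing the training columns gives a similar guarantee for leave-one-out cross-validation. With a fixed number of folds the rate is sharp up to the logarithm, and it can fail completely for skewed features.
\end{abstract}

\section{Introduction}

Cross-validation relies on the predictor being independent of the observations on which it is tested. Preprocessing the full data set destroys this independence, even if the responses are never used. Moscovich and Rosset (2022) showed that the resulting bias can be substantial. Two of their three examples are the following.

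\paragraph{Variance screening:} keep the $K$ features of largest sample variance, then fit least squares.
\paragraph{Rescaling:} divide each feature by its sample standard deviation, then fit the lasso.\\

They analyzed these separately, the first with one retained feature and the second with a coordinatewise version of the lasso. The two examples have something in common, however: the validation set reaches the predictor only through the diagonal of the sample covariance matrix. This suggests a question that involves no particular algorithm. \emph{If a learner is told all $p$ sample variances, how much bias can it produce?}

In this paper we answer the question, up to a logarithmic factor, for Gaussian features and linear predictors. The answer is governed by the spectrum of the correlation matrix, and the dimension enters only through $\log p$.

Section~\ref{sec:notation} contains the definitions and Section~\ref{sec:basic} states the property of Gaussian matrices on which our bounds rest. The bounds are given in Section~\ref{sec:main} and applied to model selection in Section~\ref{sec:selection}. Section~\ref{sec:sharp} shows that the rate cannot be substantially improved and that normality cannot simply be dropped. All proofs are in the appendix.

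\subsection{Motivation}

Hastie et al.\ (2009, p.~246) regard it as safe to select the 1000 most variable features from 50 samples before cross-validating. In such a regime one cannot argue that preprocessed validation points resemble new ones. Suppose that we keep $K$ of $2K$ independent standard Gaussian features using $N$ samples. The squared norm of a validation vector is then inflated by an amount of order $K/\sqrt N$, while its standard deviation is of order $\sqrt K$. For $K\gg N$ the two kinds of points are easy to tell apart. Our results say that a linear predictor cannot exploit the difference, however it is chosen.

\subsection{Related works}

Besides their examples, Moscovich and Rosset (2022) give a bound for uniformly stable pipelines. Hard screening does not generally have useful uniform stability, because one observation can change the selected set. For bounded losses, a union bound over the selected sets, or the information bound of Russo and Zou (2020), gives a bias of order $\sqrt{K\log(ep/K)/m}$. This holds for all distributions and predictors, but it is vacuous for $K\ge m$ and does not cover rescaling. Hornung et al.\ (2015) and Roth (2026) found empirically that normalization causes little bias. Roth explains this by a bias of order $p/n$, which gives no assurance when $p>n$. We know of no earlier bound that holds for all linear learners and depends only logarithmically on the number of features used.

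A Gaussian matrix conditioned on its column norms is an $O(m)$ spin model. That such models become nearly Gaussian for large $m$ is a classical theme for lattice systems (Kupiainen, 1980). For general couplings, covariance bounds and functional inequalities are known at high temperature (Dyson et al., 1978; Bauerschmidt and Bodineau, 2019; Anari et al., 2024; Leake and Li, 2026). We borrow from Bauerschmidt and Bodineau the idea of splitting off independent Gaussian noise and applying convexity to what remains. In our notation, with equal column norms, their condition is $1/\lambda-1/\Lambda<1$. We need no such condition, because we only consider typical column norms. Replacing a posterior by a log-concave surrogate is an idea of Nickl and Wang (2024); see also Bohr and Nickl (2021). They use convexity near the true parameter, whereas our good set need not be convex.

\section{Notation and definitions}\label{sec:notation}

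We observe $N=n+m$ independent copies $(\x_i,y_i)$ of $(\x,y)$. The first $n$ form the training set $\Strain$ and the rest form the validation set. A \emph{pipeline} consists of a preprocessing step followed by a learning algorithm. We write $\hat f$ for the resulting predictor, as a function of the raw features. Following Moscovich and Rosset, for a loss $\ell$ we put
\[
\errval=\frac1m\sum_{i=n+1}^N\ell\{y_i,\hat f(\x_i)\},\qquad
\errgen=\E_{\x,y}\,\ell\{y,\hat f(\x)\},\qquad
\bias=\E(\errval-\errgen).
\]

\begin{definition}
Let $v_j=\sum_{i=1}^N x_{ij}^2$. A pipeline is \emph{variance-based} if $\hat f$ is a measurable function of $\Strain$ and $v=(v_1,\dots,v_p)$.
\end{definition}

Any combination of variance screening and rescaling, followed by any learning algorithm, is variance-based. Centered variances are treated in Proposition~\ref{prop:center}.

Unless stated otherwise, $\x\sim\N(0,\Sigma)$ with $\Sigma$ invertible. Our classes of pipelines are unchanged by a fixed rescaling of the features, so we take $\Sigma$ to be a correlation matrix. Its extreme eigenvalues are $\lambda\le1\le\Lambda$, and $\kappa=\Lambda/\lambda$. In the \emph{linear setting} we assume that
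\[
y=\beta^T\x+\eta,\qquad \hat f(\x)=\hat w^T\x,\qquad \ell(y,y')=(y-y')^2,
\]
where $\eta\sim\N(0,\sigma^2)$ is independent of $\x$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|W\|_{L^q}=(\E\|W\|^q)^{1/q}$, and $\circ$ for the entrywise product. The $j$th column of $X$ is $X_j$. The letter $C$ denotes absolute constants that may change from line to line, and $c_0>0$ is a sufficiently small absolute constant.

\section{A Gaussian matrix given its column norms}\label{sec:basic}

For a fixed vector $d$, the sample variance of $d^T\x$ is close to its true variance. When $p>m$ this is false uniformly in $d$, since the data matrix has a kernel. The next result shows that the column norms do not reveal any of the bad directions.

\begin{theorem}\label{thm:core}
Let $X\in\R^{m\times p}$ have independent $\N(0,\Sigma)$ rows, and let $d\ne0$ be any measurable function of $(|X_1|,\dots,|X_p|)$. Let $\delta\in(0,1)$ and suppose that
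\[
\varepsilon_\delta:=\sqrt{\frac{\kappa\log(2mp/\delta)}{m}}\le c_0 .
\]
Then with probability at least $1-\delta$,
\[
\left|\frac{|Xd|^2}{m\,d^T\Sigma d}-1\right|\le C\varepsilon_\delta .
\]
\end{theorem}

The proof writes $X$ as a Gaussian signal plus independent noise. The log-likelihood of the observed norms is concave in the squared column norms of the signal. Each tangent plane is a quadratic function of the signal, and at a typical point its Hessian is small in operator norm. The infimum of these typical tangents defines a strongly log-concave measure. The Poincar\'e inequality then forces this measure to be close to the true posterior.

\section{Main results: bounds for every learning algorithm}\label{sec:main}

\subsection{Train-validation splits and cross-validation with few folds}

\begin{theorem}\label{thm:main}
Consider any variance-based pipeline and let $\varepsilon_1=\sqrt{\kappa\log(2mp)/m}$.
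\begin{enumerate}
\item[(a)] In the linear setting, if $\varepsilon_\delta\le c_0$, then $|\errval-\errgen|\le C\varepsilon_\delta\,\errgen$ with probability at least $1-\delta$. If $\varepsilon_1\le c_0$, then
\[
|\bias|\le C\sqrt{\frac{\kappa\log(2mp)}{m}}\;\|\errgen\|_{L^2}.
\]
\item[(b)] Let $\ell$ be any loss with values in $[0,L]$. Suppose that the law of $y$ given $\x$ depends on $\x$ through $k_1$ fixed linear forms, and that $\hat f$ depends on $\x$ through $k_2$ linear forms chosen by the pipeline. Then $|\bias|\le CL(k_1+k_2)\,\varepsilon_1$.
\end{enumerate}
\end{theorem}

The bias of cross-validation with folds of size $m$ is the average of the biases of its splits, so the same bounds apply to it.

\begin{remark}[the original examples]
The Gaussian screening and rescaling examples of Moscovich and Rosset have $\kappa=1$. Part (a) covers them with any number of retained features and with the full lasso. The relative bias vanishes whenever $\log p=o(m)$. Their divergence result concerns fixed $n,m$ and $p\to\infty$, which lies outside this range.
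\end{remark}

\begin{remark}[classification]
Part (b) needs no continuity of the loss. It covers the misclassification rate of any linear classifier under a logistic or probit model. It also covers neural networks whose first layer has bounded width.
\end{remark}

In practice the means are unknown, variances are centered and an intercept is fitted. This does not affect part (a).

\begin{proposition}\label{prop:center}
In the linear setting, allow $\x$ and $y$ to have arbitrary means and let $m\le n$. Let $\hat f(\x)=\bar y_{\rm tr}+\hat w^T(\x-\bar\x_{\rm tr})$, where bars denote training means. Suppose that $\hat w$ is a function of the training set centered at these means and of the centered sample variances of the features over all $N$ observations. Then Theorem~\ref{thm:main}(a) holds.
\end{proposition}

\subsection{Leave-one-out cross-validation}

One cannot replace $m$ by $N$ in Theorem~\ref{thm:main}. Take $\Sigma=I$, $\beta=0$ and $m=1$, and rescale every column to have mean square one. The training sum of squares of column $j$ becomes $N(1-x_{Nj}^2/v_j)$, which reveals the magnitude of the held-out entry. Let the learner predict by the rescaled feature whose training sum of squares is largest. As $p=N\to\infty$, the expected validation error tends to $\sigma^2$. The selected index is independent of $v$, so $\E\,\errgen=\sigma^2+N/(N-2)$. Thus the bias tends to $-1$, although $\kappa=1$.

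It turns out that hiding the training norms from the learner is enough to remove this effect.

\begin{definition}
A pipeline is \emph{renormalized} if $\hat f$ is a measurable function of $v$, the training responses, and the training feature columns scaled to unit length.
\end{definition}

To renormalize a pipeline after screening or rescaling, multiply each training column by the positive constant that makes its mean square equal to that of the full preprocessed column. The validation set is left alone. This needs neither the raw data nor the discarded features.

\begin{theorem}\label{thm:loo}
Consider a renormalized pipeline in the linear setting, with $\sigma>0$ and $1\le m\le n$. Let $\kappa'=(1+\beta^T\Sigma\beta/\sigma^2)\kappa$. If $\kappa'\log(2Np)/N\le c_0^2$, then
\[
|\bias|\le C\sqrt{\frac{\kappa'\log(2Np)}{N}}\;\|\errgen\|_{L^2}.
\]
\end{theorem}

\section{Consequences for model selection}\label{sec:selection}

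Moscovich and Rosset observed in simulations that rescaling before tuning the lasso carries a small penalty. Applying Theorem~\ref{thm:main}(a) to every candidate and every fold gives the following guarantee.

\begin{corollary}
In the linear setting, use $V$-fold cross-validation with folds of size $m$ to choose among $J$ variance-based pipelines. Let $\bar e_h$ be the generalization error of pipeline $h$, averaged over its $V$ fits. If $\varepsilon_{\delta/(JV)}\le c_0$, then with probability at least $1-\delta$ the chosen pipeline $\hat h$ satisfies
\[
\bar e_{\hat h}\le\{1+C\varepsilon_{\delta/(JV)}\}\min_h\bar e_h .
\]
\end{corollary}

The candidates may differ in their penalties, their scalings and the number of features they keep. The corollary concerns the predictors fitted within cross-validation. A statement about refitting on all $N$ observations would require an assumption on the learner.

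\section{On the sharpness of the bounds}\label{sec:sharp}

\subsection{Collinear features}

\begin{theorem}\label{thm:lower}
Consider the linear setting with arbitrary $\beta,\sigma,n,m$.
\begin{enumerate}
\item[(a)] For every $\Sigma$ there is a pipeline that depends on the data only through $v$ and satisfies
\[
|\bias|\ge\frac1{10}\sqrt{\frac{\lambda\Lambda}{N}}\;\|\errgen\|_{L^2}>0 .
\]
\item[(b)] For every integer $\kappa\ge3$ there are a correlation matrix with condition number $\kappa$ and $\Lambda<2$, and such a pipeline, with $|\bias|\ge\frac1{20}\sqrt{(\kappa-1)/N}\,\|\errgen\|_{L^2}>0$.
\end{enumerate}
\end{theorem}

Fix the number of folds, and suppose that $\lambda$ is bounded below, as it is when each feature contains a fixed proportion of independent measurement noise. By Theorems~\ref{thm:main} and~\ref{thm:lower}(a), for \emph{every} such sequence of covariances the worst-case relative bias vanishes if $\Lambda\log(Np)=o(N)$, and only if $\Lambda=o(N)$. Part (b) shows that small eigenvalues can be as harmful as large ones. The pipelines in Theorem~\ref{thm:lower} are tailored to the distribution, and a given standard learner may have a much smaller bias.

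\subsection{Skewed features}

The next example has bounded, uncorrelated features.

\paragraph{Sampling distribution:} The label $y$ is uniform on $\{-1,1\}$ and $x_j=y\xi_j$ for $j=1,\dots,2K$. The $\xi_j$ are independent of each other and of $y$, and equal $2$ with probability $1/5$ and $-1/2$ otherwise. Thus $\E\x=0$, $\E\x\x^T=I$ and $\E y\x=0$.
\paragraph{Preprocessing:} Keep the $K$ features with the largest $v_j$, breaking ties by index.
\paragraph{Predictor:} The sign of the sum of the retained features, evaluated by the 0--1 loss.

\begin{proposition}\label{prop:skew}
If $N\to\infty$ and $K/N\to\infty$, then $\E\,\errval\to0$ and $\errgen\to1/2$, for any $m$.
\end{proposition}

The reason is the identity $\xi_j^2=1+\frac32\xi_j$, which gives $v_j=N+\frac32\sum_iy_ix_{ij}$. Ranking these features by $v_j$ is exactly the same as ranking them by their inner product with the labels.

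\section{Conclusion}

We have studied how much the sample variances can bias cross-validation when nothing is assumed about the way they are used. Our findings are as follows.
\begin{enumerate}
\item For well-conditioned Gaussian features, variance-based preprocessing is asymptotically harmless for all linear predictors as long as $\log p=o(m)$.
\item Leave-one-out cross-validation has an additional leak through the training norms. In linear regression, renormalizing the training columns closes it.
\item The guarantee can fail when the condition number is comparable to the sample size, or when the skewness of the features depends on the response.
\end{enumerate}
We have not determined the exact logarithmic factor, or the worst-case bias for an individual $\Sigma$ with small $\lambda$. It also remains open which non-Gaussian distributions satisfy Theorem~\ref{thm:core}.

\appendix
\section*{Appendix. Technical proofs}

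Besides chi-squared and Bernstein tail bounds, we use the following known facts.
\begin{enumerate}
\item[(F1)] Let a measure have density $e^{-U}$, where $U(z)-\alpha|z|^2/2$ is convex and $\alpha>0$. Then $\operatorname{Var}g\le\alpha^{-1}\E|\nabla g|^2$. For 1-Lipschitz $g$ we also have $\E e^{s(g-\E g)}\le e^{s^2/(2\alpha)}$ (Bakry et al., 2014, Chapters 4--5).
\item[(F2)] Let $a_j\in\R^p$ satisfy $|a_j|\le1$ and $\|\sum_j a_ja_j^T\|\le\Lambda$. Let $\theta_j$ be independent with $\E e^{s\theta_j}\le e^{s^2\varsigma^2/2}$ for all $s$. Then $\Pr(\|\sum_j\theta_ja_ja_j^T\|>t)\le2p\,e^{-t^2/(2\varsigma^2\Lambda)}$. This follows from Tropp (2012, Corollary 3.7), since $\E\exp(s\theta_ja_ja_j^T)\preceq\exp(s^2\varsigma^2a_ja_j^T/2)$.
\item[(F3)] If $P\succeq0$ and $\alpha I\preceq Q\preceq\alpha'I$, then $\alpha\diag(P)\preceq P\circ Q\preceq\alpha'\diag(P)$, by the Schur product theorem.
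\end{enumerate}

\section*{A lemma on posterior distributions}

Let $Z\in\R^{m\times p}$ have independent standard Gaussian entries. Fix $a_1,\dots,a_p\in\R^p$ and put $u_j(Z)=|Za_j|^2$. Let $O$ be an observation such that the conditional law $\nu$ of $Z$ given $O$ has density proportional to
\[
\exp\{F(Z)-|Z|^2/2\},\qquad F(Z)=\varphi\{u(Z)\}.
\]
Here $\varphi:[0,\infty)^p\to[-\infty,\infty)$ depends on $O$, is finite at $0$, and is smooth where it is finite. We assume that the density is $C^2$, has finite Fisher information, and decays faster than any polynomial together with its first two derivatives. Define
\[
\theta_j=2\,\partial_j\varphi(u),\qquad B=\sum_j\theta_ja_ja_j^T,\qquad D=\sup_{|r|=1}(-\Delta_rF)^+,
\]
where $\Delta_rF(Z)$ is the Laplacian of $h\mapsto F(Z+hr^T)$ at $h=0\in\R^m$.

\begin{lemma}\label{lem:post}
Let $a\ge1$, $b=2a+12$, $R\ge\max(mp,100)$ and $1/R\le\varepsilon\le1/8$. Let $\mathcal O$ be an event determined by $O$, with $\Pr(\mathcal O^c)\le1/R$. Suppose that on $\mathcal O$ there is an $R^a$-Lipschitz function $g:\R^{m\times p}\to[1,2]$, depending on $O$, such that:
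\begin{enumerate}
\item[(i)] wherever $g(Z)<2$, we have $F(Z)>-\infty$, $\|B(Z)\|\le2\varepsilon$, and $\varphi$ lies everywhere below its tangent plane at $u(Z)$;
\item[(ii)] $\Pr(\mathcal O\cap\{g>1\text{ or }D>2\varepsilon m\})\le R^{-b}$;
\item[(iii)] $\E(D^2\mathbf 1_{\mathcal O})\le R^a$.
\end{enumerate}
Then for $O$ outside an event of probability $4/R$, for all unit vectors $r$ and all $t>0$,
\begin{align}
\big|\E_\nu|Zr|^2-m\big|&\le C\varepsilon m,\label{eq:mean}\\
\nu\Big(\big||Zr|-\sqrt m\big|>C\varepsilon\sqrt m+2+t\Big)&\le2e^{-t^2/4}+1/R.\label{eq:conc}
\end{align}
\end{lemma}

\noindent\emph{Proof.} By Markov's inequality, outside an event of probability $4/R$ the event $\mathcal O$ holds and
\begin{equation}\label{eq:markov}
\nu(g>1\text{ or }D>2\varepsilon m)\le R^{1-b},\qquad \E_\nu D^2\le R^{a+1},\qquad \E_\nu|Z|^4\le3R^3 .
\end{equation}
Fix such an $O$.

\paragraph{Step 1: a log-concave surrogate.} For $Z_0$ with $g(Z_0)<2$, put $u_0=u(Z_0)$ and
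\[
T_{Z_0}(Z)=\varphi(u_0)+\nabla\varphi(u_0)^T\{u(Z)-u_0\}=T_{Z_0}(0)+\tfrac12\operatorname{tr}\{ZB(Z_0)Z^T\}.
\]
Let $\tilde F$ be the infimum of these functions. It is even, and it is finite because $T_{Z_0}(0)\ge\varphi(0)$. By (i), $\tilde F-\varepsilon|Z|^2$ is concave and $\tilde F=F$ on $\{g<2\}$. Hence the probability measure $\tilde\nu\propto\exp(\tilde F-|Z|^2/2)$ is centered and satisfies (F1) with $\alpha=1-2\varepsilon\ge1/2$. In particular,
\begin{equation}\label{eq:upper}
\E_{\tilde\nu}|Zr|^2\le\frac m{1-2\varepsilon},\qquad \E_{\tilde\nu}|Z|^4\le5R^2 .
\end{equation}

\paragraph{Step 2: the surrogate is close to $\nu$.} The gradient of $g$ vanishes almost everywhere on $\{g=1\}$ and on $\{g=2\}$. So (F1) gives
\[
\tilde\nu(g=1)\,\tilde\nu(g=2)\le\operatorname{Var}_{\tilde\nu}g\le2R^{2a}\,\tilde\nu(1<g<2).
\]
The measures $\tilde\nu$ and $\nu$ are proportional on $\{g<2\}$. Therefore
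\[
\tilde\nu(g=2)\le2R^{2a}\,\frac{\nu(1<g<2)}{\nu(g=1)}\le4R^{-11},
\]
and their total variation distance is at most $\nu(g=2)+\tilde\nu(g=2)\le5R^{-11}$. By Cauchy--Schwarz and the two fourth-moment bounds,
\begin{equation}\label{eq:transfer}
\big|\E_\nu|Zr|^2-\E_{\tilde\nu}|Zr|^2\big|\le1/R .
\end{equation}

\paragraph{Step 3: a lower bound on the variance.} We use the Cram\'er--Rao argument. With $U=|Z|^2/2-F$, integration by parts gives
\[
\E_\nu\langle Zr,(\nabla U)r\rangle=m,\qquad \E_\nu|(\nabla U)r|^2=\E_\nu\Delta_rU\le m+\E_\nu D .
\]
By \eqref{eq:markov}, $\E_\nu D\le2\varepsilon m+(R^{a+1}R^{1-b})^{1/2}\le3\varepsilon m$. Cauchy--Schwarz now yields $\E_\nu|Zr|^2\ge m/(1+3\varepsilon)$. Together with \eqref{eq:upper} and \eqref{eq:transfer}, this proves \eqref{eq:mean} for both $\nu$ and $\tilde\nu$.

Finally, $|Zr|$ is 1-Lipschitz. Under $\tilde\nu$ its variance is at most 2, so its mean is within $C\varepsilon\sqrt m+2$ of $\sqrt m$. Then \eqref{eq:conc} follows from (F1) and Step 2. \done

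\section*{Proof of Theorem \ref{thm:core}}

Let $\tau^2=\lambda/2$ and $A=(\Sigma-\tau^2I)^{1/2}$, with columns $a_j$. Then $1/2\le|a_j|^2\le1$ and $\|\sum_j a_ja_j^T\|\le\Lambda$. Write $X=ZA+\tau\Xi$ with independent standard Gaussian matrices $Z$ and $\Xi$. Put $\rho_j=|X_j|$ and $O=(\rho_1,\dots,\rho_p)$.

We apply Lemma~\ref{lem:post} with $a=10$, $R=100mp/\delta$ and $\varepsilon^2=C_1\kappa\log R/m$, where $C_1$ is a large absolute constant. For small $c_0$ we have $\varepsilon\le1/8$. It follows that $m\ge64C_1\log R$ and that $\Lambda,\tau^{-2}\le2\kappa\le R$. The event $\mathcal O=\{\max_j\rho_j^2\le2m\}$ fails with probability at most $pe^{-m/8}\le1/R$.

\paragraph{The likelihood.} Let $\omega$ be uniform on the unit sphere of $\R^m$. The product formula for Bessel functions (Watson, 1944, \S15.41) gives
\[
H(t):=\log\E e^{t\omega_1}=\sum_{k\ge1}\log(1+t^2/z_k^2),\qquad \sum_k z_k^{-2}=\frac1{2m},
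\]
where $z_k$ are the positive zeros of $J_{m/2-1}$. Given $Z$, the columns $X_j\sim\N(Za_j,\tau^2I)$ are independent. Integrating out their directions, we obtain $\varphi(u)=\sum_j\varphi_j(u_j)$ with
\[
\varphi_j(u)=-\frac u{2\tau^2}+H\Big(\frac{\rho_j\sqrt u}{\tau^2}\Big)=-\frac u{2\tau^2}+\sum_k\log(1+\alpha_{jk}u),\qquad \alpha_{jk}=\frac{\rho_j^2}{\tau^4z_k^2}.
\]
Thus $\varphi$ is concave. It is also bounded above and has bounded derivatives, so the regularity assumptions hold.

On $\mathcal O$ we have $\sum_k\alpha_{jk}\le\tau^{-4}$. Writing $s_j=|Za_j|$, it follows that $|\theta_j|\le2\tau^{-4}$ and
\[
\Big|\frac{\partial\theta_j}{\partial s_j}\Big|=\sum_k\frac{4s_j\alpha_{jk}^2}{(1+\alpha_{jk}s_j^2)^2}\le2\sum_k\alpha_{jk}^{3/2}\le2\tau^{-6}.
\]
Let $g$ be $\|B\|/\varepsilon$ clipped to $[1,2]$. Its Lipschitz constant is at most $2\Lambda\tau^{-6}/\varepsilon\le R^6$, and (i) holds.

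\paragraph{The Laplacian.} The Hessian of $z\mapsto\varphi_j(|z|^2)$ on $\R^m$ has the eigenvalue $\theta_j$ on $z^\perp$. Its remaining eigenvalue is at least $-\tau^{-2}$, because $z\mapsto H(\rho_j|z|/\tau^2)$ is a cumulant generating function and hence convex. Therefore
\[
\Delta_rF\ge\sum_j(a_j^Tr)^2\{(m-1)\theta_j-\tau^{-2}\}\ge-m\|B\|-2\kappa .
\]
So $D\le R^5$ on $\mathcal O$, which gives (iii). Since $2\kappa\le\varepsilon m$, we also have $D\le2\varepsilon m$ wherever $g=1$.

\paragraph{The size of $B$.} Given $Z$, the $\theta_j$ are independent. They have mean zero, since $\theta_j/2$ is the score of $\rho_j$ with respect to the parameter $u_j$. With $t=s_j\rho_j/\tau^2$,
\[
\theta_j=-\frac1{\tau^2}+\frac{\rho_jH'(t)}{s_j\tau^2},\qquad \frac{\partial\theta_j}{\partial\rho_j}=\frac{H'(t)+tH''(t)}{s_j\tau^2}.
\]
Here $0\le tH''\le H'\le1$, because $H$ is convex, $H'(t)/t$ is decreasing and $|\omega_1|\le1$. As $\rho_j$ is $\tau$-Lipschitz in $\Xi_j$, the score $\theta_j$ is $2/(s_j\tau)$-Lipschitz in $\Xi_j$. Except with probability $pe^{-m/16}$, all $s_j^2\ge m/4$. Then (F1) and (F2) apply with $\varsigma^2=16/(m\tau^2)$, and
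\[
\Pr(\|B\|>\varepsilon)\le pe^{-m/16}+2p\exp\Big(-\frac{m\varepsilon^2}{64\kappa}\Big)\le R^{-b}
\]
for large $C_1$. This proves (ii).

\paragraph{Returning to $X$.} Normalize $d$ so that $d^T\Sigma d=1$, and put $r=A^{-1}\Sigma d$. This vector is a function of $O$, and $1\le|r|^2\le2$. The Gaussian matrix $ZA^{-1}\Sigma-X$ is uncorrelated with $X$ and hence independent of it. Consequently
\[
Zr=Xd+W,\qquad W\mid X\sim\N\{0,(|r|^2-1)I_m\}.
\]
Apply \eqref{eq:conc} to $r/|r|$ with $t=\varepsilon\sqrt m$, and apply Gaussian tail bounds to $W$. With probability at least $1-10/R\ge1-\delta$,
\[
|Zr|^2=m|r|^2+O(\varepsilon m),\quad |W|^2=m(|r|^2-1)+O(\varepsilon m),\quad |\langle Xd,W\rangle|\le\varepsilon\sqrt m\,|Xd| .
\]
On this event $|Xd|\le|Zr|+|W|\le C\sqrt m$. Expanding $|Xd+W|^2$ gives $|Xd|^2=m+O(\varepsilon m)$. Since $\varepsilon\le C\varepsilon_\delta$, the theorem follows. \done

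\section*{Proof of Theorem \ref{thm:main}}

Condition on $\Strain$ and let $X$ be the matrix of validation features. The predictor is then a function of the column norms of $X$.

\paragraph{Part (a).} With $d=\beta-\hat w$ we have $\errgen=d^T\Sigma d+\sigma^2$ and $m\,\errval=|Xd+\boldsymbol\eta|^2$, where the noise vector $\boldsymbol\eta$ is independent of $X$. Theorem~\ref{thm:core} controls $|Xd|^2$, the case $d=0$ being trivial. Gaussian tail bounds control $|\boldsymbol\eta|^2$ and $\langle Xd,\boldsymbol\eta\rangle$. This gives the first claim.

Let $Q=\errval/\errgen$, with $0/0=1$. By Cauchy--Schwarz, $mQ$ is bounded by a $\chi^2_{m(p+1)}$ variable, so
\begin{equation}\label{eq:crude}
\|Q-1\|_{L^4}\le Cp .
\end{equation}
Taking $\delta=(2mp)^{-4}$ gives $\|Q-1\|_{L^2}\le C\varepsilon_\delta+Cp\,\delta^{1/4}\le C\varepsilon_1$. The second claim follows from $\bias=\E\{\errgen(Q-1)\}$.

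\paragraph{Part (b).} Let $k=\min(k_1+k_2,p)$. We may assume that $k\varepsilon_1$ is small, since otherwise the bound is trivial. Choose $U\in\R^{p\times k}$, as a function of the column norms, so that $U^T\Sigma U=I$ and its range contains all the linear forms in question. Put $G=U^TX^TXU/m$. Applying Theorem~\ref{thm:core} to the columns of $U$ and their pairwise sums gives $|G-I|\le Ck\varepsilon_1$, except with probability $1/m$.

Multiplying $X$ on the left by an orthogonal matrix changes neither its law, its column norms nor $G$. Given the norms and $G$, each row of $XU$ is therefore distributed as $\sqrt m\,G^{1/2}(\omega_1,\dots,\omega_k)^T$, with $\omega$ uniform on the unit sphere of $\R^m$. By Diaconis and Freedman (1987), for $k\le m-4$ the law of $\sqrt m(\omega_1,\dots,\omega_k)$ is within $2(k+3)/(m-k-3)$ of $\N(0,I)$ in total variation. By Pinsker's inequality, $\N(0,G)$ is within $C|G-I|$ of $\N(0,I)$. The latter is the law of $U^T\x$ for a new observation. Averaged over the response, the loss is the same $[0,L]$-valued function of $U^T\x$ for validation points and for new points. Hence $|\bias|\le CL(k\varepsilon_1+k/m)\le CLk\varepsilon_1$. \done

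\section*{Proof of Proposition \ref{prop:center}}

Let $z_i$ be $(\x_i,y_i)$ minus its expectation. An orthogonal transformation turns $z_1,\dots,z_N$ into independent vectors with the same law. These are $\sqrt N\bar z$, then $n-1$ contrasts within the training set, $m-1$ contrasts $\zeta_1,\dots,\zeta_{m-1}$ within the validation set, and $\zeta_m=\sqrt{nm/N}(\bar z_{\rm val}-\bar z_{\rm tr})$.

The vector $r=(-\hat w,1)$ is a function of the training contrasts and of the feature sums of squares of $\zeta_1,\dots,\zeta_m$. Put $s^2=r^T\operatorname{Cov}(z_1)r$ and $\hat s^2=m^{-1}\sum_i(r^T\zeta_i)^2$. By Theorem~\ref{thm:main}(a), $\hat s^2=s^2\{1+O(\varepsilon_\delta)\}$ with probability at least $1-\delta/2$. Direct computation gives
\[
\errval=\hat s^2+\frac{(r^T\zeta_m)^2}n,\qquad \errgen=s^2+\Big(r^T\bar z-\sqrt{\frac m{nN}}\,r^T\zeta_m\Big)^2 .
\]
The vector $(r^T\zeta_i)_{i\le m}$ is spherically symmetric, and $\bar z$ is independent of $r$. So with probability at least $1-\delta/2$, both additional terms are at most $C(s^2+\hat s^2)\log(2/\delta)/n\le C\varepsilon_\delta^2(s^2+\hat s^2)$. This proves the first claim. Since $\errval/\errgen\le2\hat s^2/s^2$, the bound \eqref{eq:crude} still holds, and the second claim follows as before. \done

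\section*{Proof of Theorem \ref{thm:loo}}

Write the validation features as $Z\Sigma^{1/2}$, and let $a_j$ be the columns of $\Sigma^{1/2}$. In this proof $X$, $Y$ and $\boldsymbol\eta$ denote the \emph{training} features, responses and noise. Put $\rho_j=|X_j|$, $t_j=\rho_j^2$ and $e_j=X_j/\rho_j$, so that $v=t+u(Z)$. Let $O=(v,Y,e_1,\dots,e_p)$ and
\[
\Omega=\Sigma^{-1}+\beta\beta^T/\sigma^2,\qquad \mu=\|\Omega\| .
\]
Then $\mu\ge1$ and $\mu\Lambda\le\kappa'$.

We apply Lemma~\ref{lem:post} with $R=(2Np)^4$ and $\varepsilon^2=C_1\kappa'q/N$, where $q=(b+1)\log R$. The absolute constants $a$, $C_1$ and $c_0$ are chosen in that order. In particular $\varepsilon\le1/8$, $\kappa'\le N$, and $n$ exceeds any fixed multiple of $q$. The event
\[
\mathcal O=\{\max_jv_j\le2N,\ |Y|^2\le2n\operatorname{Var}y\}
\]
fails with probability at most $1/R$.

\paragraph{The likelihood.} Given $Y$, the density of $X$ is proportional to $\exp\{-\frac12\operatorname{tr}(X\Omega X^T)+Y^TX\beta/\sigma^2\}$. Passing to polar coordinates, the density of $t$ given $Y$ and the $e_j$ is proportional to $e^{\psi(t)}$, where
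\[
\psi(t)=(n-2)\sum_j\log\rho_j-\tfrac12\rho^TM\rho+\gamma^T\rho,\qquad M_{jk}=\Omega_{jk}\,e_j^Te_k,\quad \gamma_j=\beta_j\,e_j^TY/\sigma^2 .
\]
Hence $\varphi(u)=\psi(v-u)$, with the value $-\infty$ if some $u_j\ge v_j$. The posterior density has compact support and vanishes like $t_j^{n/2-1}$ at the boundary, so the regularity assumptions hold. By (F3), $0\preceq M\preceq\mu I$. On $\mathcal O$ we have $|\gamma_j|\le R$.

With $s_j=\rho_j(M\rho-\gamma)_j$, differentiation gives
\begin{equation}\label{eq:derivs}
\theta_j=\frac{s_j-n+2}{t_j},\qquad
\frac{\partial^2\psi}{\partial t_j\partial t_k}=-\frac{M_{jk}}{4\rho_j\rho_k}+\mathbf 1_{j=k}\Big(\frac{\theta_j}{4t_j}-\frac{n-2}{4t_j^2}\Big).
\end{equation}
By the chain rule,
\[
\Delta_rF=m\,r^TBr+4\sum_{j,k}\frac{\partial^2\psi}{\partial t_j\partial t_k}(a_j^Tr)(a_k^Tr)\langle Za_j,Za_k\rangle ,
\]
and therefore
\begin{equation}\label{eq:D}
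D\le m\|B\|+4\Lambda\,\|\nabla^2\psi\|\max_ju_j .
\end{equation}

\paragraph{Conditions (i) and (iii).} Let $g$ be
\[
\max\Big\{\|B\|/\varepsilon,\ 16\max_j|\theta_j|,\ \max_j\frac n{2t_j}\Big\}
\]
clipped to $[1,2]$, where $t=v-u(Z)$. Set $g=2$ if some $t_j\le0$. Then $g=2$ unless all $t_j>n/4$. In that region $|Za_j|^2\le2N$, and \eqref{eq:derivs} bounds the gradient of $g$ by a fixed power of $R$. Moreover, on $\mathcal O$, \eqref{eq:derivs} and \eqref{eq:D} give $D\le R^C(1+\max_jt_j^{-2})$, while $\E t_j^{-4}\le1$. Thus the Lipschitz condition and (iii) hold with an absolute constant $a$.

Suppose that $g<2$ at a point corresponding to $t$, and let $0<t'_j\le v_j$ and $\rho_j'=\sqrt{t_j'}$. As a function of $\rho\in\prod_j(0,\sqrt{v_j}]$, the function $\psi$ has Hessian at most $-(n-2)I/(2N)\preceq-I/8$. Its partial derivatives are $-\rho_j\theta_j$. Using $2\rho_j(\rho_j'-\rho_j)=t_j'-t_j-(\rho_j'-\rho_j)^2$, we get
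\[
\psi(t')\le\psi(t)-\frac12\sum_j\theta_j(t_j'-t_j)+\sum_j\Big(\frac{\theta_j}2-\frac1{16}\Big)(\rho_j'-\rho_j)^2 .
\]
The last sum is nonpositive because $|\theta_j|\le1/8$. This proves (i).

\paragraph{Condition (ii).} Let $H=X\Sigma^{-1}-\boldsymbol\eta\beta^T/\sigma^2$. Its rows are independent $\N(0,\Omega)$ vectors, $s_j=X_j^TH_j$, and $\E s_j=n$. By Bernstein's inequality, except with probability $e^{-q}$, for all $j$,
\begin{equation}\label{eq:bern}
|t_j-n|\le C\sqrt{nq},\qquad |s_j-n|\le C\sqrt{\mu nq},\qquad u_j\le Cmq .
\end{equation}

Next we bound $S=\sum_j(s_j-n)a_ja_j^T$ by decoupling. Let $(X',H')$ be an independent copy of $(X,H)$. By Jensen's inequality, replacing $n$ by $X_j'^TH_j'$ does not decrease $\|S\|_{L^q}$. Rotating the two Gaussian copies by $45^\circ$ shows that $(X_j^TH_j-X_j'^TH_j')_j$ has the same law as $(X_j^TH_j'+X_j'^TH_j)_j$. Hence
\[
\|S\|_{L^q}\le2\Big\|\sum_j(X_j^TH_j')\,a_ja_j^T\Big\|_{L^q}.
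\]
Given $X$, the coefficients on the right are centered Gaussian with covariance $(X^TX)\circ\Omega\preceq\mu\max_jt_j\cdot I$, by (F3). Enlarging the covariance does not decrease the expectation of a convex function. Since $q\ge\log p$ and $\|\max_jt_j\|_{L^q}\le Cn$, (F2) gives $\|S\|_{L^q}\le C\sqrt{\kappa'nq}$. By Markov's inequality, $\|S\|\le C\sqrt{\kappa'nq}$ except with probability $e^{-q}$.

Suppose that this bound and \eqref{eq:bern} both hold. For large $C_1$ we then have $t_j\ge n/2$, $|\theta_j|\le1/16$ and $|\theta_j-(s_j-n)/n|\le C\sqrt\mu\,q/n$. It follows that
\[
\|B\|\le C\sqrt{\kappa'q/n}+C\kappa'q/n\le\varepsilon ,
\]
so $g=1$. By \eqref{eq:derivs}, $\|\nabla^2\psi\|\le2\mu/n$. Then \eqref{eq:D} gives $D\le\varepsilon m+C\kappa'mq/n\le2\varepsilon m$. As $2e^{-q}\le R^{-b}$, this proves (ii).

\paragraph{The bias.} The vector $r=\Sigma^{1/2}(\beta-\hat w)$ is a function of $O$, and
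\[
\E(\errval-\errgen\mid O)=\E_\nu|Zr|^2/m-|r|^2 .
\]
By \eqref{eq:mean}, this is at most $C\varepsilon\,\errgen$ in absolute value, outside an event of probability $4/R$. By \eqref{eq:crude} and H\"older's inequality, that event contributes at most $CpR^{-1/4}\|\errgen\|_{L^2}\le C\|\errgen\|_{L^2}/N$ to the bias. \done

\section*{Proof of Theorem \ref{thm:lower}}

Write all $N$ feature vectors as the rows of $Z\Sigma^{1/2}$, and put $\Gamma=Z^TZ/N-I$. Fix $s>\sigma$. For an affine function $r$ of $v$, take $\hat w=\beta-s\Sigma^{-1/2}r$. Since $v$ is symmetric in the observations,
\[
\bias=s^2\,\E\,r^T\Gamma r,\qquad \errgen=\sigma^2+s^2|r|^2 .
\]
A quadratic polynomial $P$ in Gaussian variables satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$ (Janson, 1997, Theorem 5.10). Applying this to the coordinates of $r$ gives
\begin{equation}\label{eq:hyper}
\|\errgen\|_{L^2}\le s^2(1+9\,\E|r|^2).
\end{equation}

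\paragraph{Part (a).} Let $a_j$ be the columns of $\Sigma^{1/2}$, let $h_j=v_j/N-1=a_j^T\Gamma a_j$, and let $Q=\Sigma\circ\Sigma$. Gaussian moment formulas give $\E h_j\Gamma=2a_ja_j^T/N$ and $\E hh^T=2Q/N$. Put $B=\sum_j(Q^{-1}h)_j\,a_ja_j^T$. Let $e$ be a unit top eigenvector of $\Sigma$, so that $a_j^Te=\sqrt\Lambda\,e_j$. Then
\[
\gamma^2:=\E|Be|^2=\E\,e^T\Gamma Be=\frac{2\Lambda}N\,e^T(Q^{-1}\circ\Sigma)e\ge\frac{2\lambda\Lambda}N ,
\]
by (F3) and $(Q^{-1})_{jj}\ge1/Q_{jj}=1$. The vectors $r_\pm=e\pm Be/\gamma$ satisfy $\E|r_\pm|^2=2$, and their biases differ by $4s^2\gamma$. One of them therefore has $|\bias|\ge2s^2\gamma$, while $\|\errgen\|_{L^2}\le19s^2$ by \eqref{eq:hyper}.

\paragraph{Part (b).} Let $q=\kappa-1$. Take independent standard Gaussians $\xi_0,\dots,\xi_q,\zeta_1,\dots,\zeta_q$, put $D_j=\xi_0+\xi_j$, and define $2q$ features by
\[
x_j^\pm=\frac{\sqrt q\,\zeta_j\pm D_j}{\sqrt{q+2}},\qquad j=1,\dots,q .
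\]
These have unit variance. Their covariance has the eigenvalues $2/(q+2)$, $2q/(q+2)$ and $2(q+1)/(q+2)$.

The sample average $T_j$ of $\zeta_jD_j$ is a multiple of $v_j^+-v_j^-$, and $\E T_j^2=2/N$. Let $\bar D=q^{-1}\sum_jD_j$, and let $r_\pm$ represent the linear forms
\[
\bar D\pm\sqrt{N/q}\,\sum_jT_j\zeta_j
\]
of the features. Then $\E|r_\pm|^2=3+1/q\le4$. The covariance of $T_j$ with the sample average of $\zeta_j\bar D$ is $(1+1/q)/N$, so the two biases differ by at least $4s^2\sqrt{q/N}$. One of them has $|\bias|\ge2s^2\sqrt{q/N}$, while $\|\errgen\|_{L^2}\le37s^2$ by \eqref{eq:hyper}. \done

\section*{Proof of Proposition \ref{prop:skew}}

An observation is classified correctly if the average of its retained $\xi_j$ is positive, and incorrectly if it is negative. For a new observation both probabilities tend to $1/2$, by the central limit theorem.

Let $\mu_j=N^{-1}\sum_i\xi_{ij}$. The retained features are those with the $K$ largest $\mu_j$, so the average $\bar\mu$ of these values is at least $K^{-1}\sum_{j\le K}\max(\mu_{2j-1},\mu_{2j})$. This lower bound has mean $\{1+o(1)\}(\pi N)^{-1/2}$ and variance at most $2/(NK)$. Hence $\bar\mu\ge1/(2\sqrt N)$ with probability tending to one.

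Given all the $\mu_j$, the entries $\xi_{ij}$ of a validation observation are independent, with means $\mu_j$ and variances below 2. On the event above, Chebyshev's inequality bounds the conditional probability of misclassification by $8N/K\to0$. \done

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anari, N., F. Koehler and T.-D. Vuong (2024). Trickle-down in localization schemes and applications. arXiv:2407.16104.
\item Bakry, D., I. Gentil and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276. arXiv:1712.03676.
\item Bohr, J. and R. Nickl (2021). On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835.
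\item Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 397--423.
\item Dyson, F. J., E. H. Lieb and B. Simon (1978). Phase transitions in quantum spin systems with isotropic and nonisotropic interactions. \emph{J. Statist. Phys.} 18, 335--383.
\item Hastie, T., R. Tibshirani and J. Friedman (2009). \emph{The Elements of Statistical Learning}, 2nd ed. Springer.
\item Hornung, R., C. Bernau, C. Truntzer, R. Wilson, T. Stadler and A.-L. Boulesteix (2015). A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. \emph{BMC Med. Res. Methodol.} 15, 95.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kupiainen, A. (1980). On the $1/n$ expansion. \emph{Comm. Math. Phys.} 73, 273--294.
\item Leake, J. and A. Li (2026). Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the $O(N)$ model. arXiv:2611.05228.
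\item Moscovich, A. and S. Rosset (2022). On the cross-validation bias due to unsupervised preprocessing. \emph{J. R. Stat. Soc. B} 84, 1474--1502. arXiv:1901.08974.
\item Nickl, R. and S. Wang (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. \emph{J. Eur. Math. Soc.} 26.
\item Roth, S. (2026). Which leakage types matter? A quantitative landscape across 2,047 benchmark datasets. arXiv:2604.04199.
\item Russo, D. and J. Zou (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 302--323.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\end{list}

\end{document}
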